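# The Minimax Regret of Packet Scheduling with Short Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

In online packet scheduling with bandit feedback, packets of $K$ types arrive with deadlines, and a packet's random weight in $[0,1]$ is revealed only when it is sent. For 2-bounded instances, Genalti, Azize and Perchet (2026) identified the optimal deterministic competitive ratio $\theta_K<\Phi=\frac{1+\sqrt5}{2}$. They proved a $\theta_K$-regret bound of $\widetilde{\mathcal O}(\sqrt{KT})$ and presented it as nearly tight. We show that the true rate is much smaller. For every $\alpha\in[\theta_K,\Phi]$, the minimax $\alpha$-regret of deterministic algorithms is
$$\widetilde\Theta\big(\min\{K^{4/5}T^{1/5},\ \Phi^{K/2}\}\big).$$
For fixed $K$, the optimal ratio is therefore attainable with polylogarithmic regret, with no dependence on the gaps between the means. The rate $K^{4/5}T^{1/5}$ also governs the $\Phi$-regret in 3-bounded instances and in agreeable instances of moderate slackness. The main tool is a new guarantee for known weights: in these classes, the golden ratio can be undercut by $\varepsilon$ at an additive cost of only $\mathcal O(\varepsilon^4)$ per round.

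## 1. Introduction

In *Online Packet Scheduling with Deadlines* (OPSD), weighted packets arrive over time, and a link sends one packet per round. Packets that miss their deadlines are lost. The best competitive ratio of a deterministic scheduler is the golden ratio $\Phi$ (Hajek, 2001; Veselý et al., 2022).

Genalti et al. (2026) introduced a learning version, $K$-OPSD. Each packet has one of $K$ types, and the mean weight of a type must be estimated from the packets sent. Performance is measured by the $\alpha$-regret $\mathbb E[G_{\mathtt{OPT}}]-\alpha\,\mathbb E[G_{\mathtt{ALG}}]$. The model contains sleeping bandits (Kleinberg et al., 2010), which suggests that $\sqrt{KT}$ is the right rate.

However, the bandit lower bound concerns $\alpha=1$. To force regret at the optimal competitive ratio, an instance must be hard to learn and also nearly worst-case for scheduling. This leads to our question:

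> *How much does learning cost a scheduler that is held to the optimal competitive ratio?*

We answer it, up to logarithmic factors, for deterministic algorithms in 2-bounded instances.

**Where the exponent comes from.** Instances whose ratio is within $\varepsilon$ of $\Phi$ need weights that span a range of order $\varepsilon^{-3}$. Their lightest packets thus have mean about $\varepsilon^3$. Estimating such a mean to relative accuracy $\varepsilon$ takes $\varepsilon^{-5}$ samples, and each mistake costs $\varepsilon^4$. With $K$ types, this suggests regret $K/\varepsilon$ over $T=K/\varepsilon^5$ rounds. Our upper and lower bounds confirm this calculation.

### 1.1 Existing Results and Summary of Contributions

With known weights, ratio $\Phi$ was obtained for 2-bounded instances by Kesselman et al. (2004), for 3-bounded instances by Chin et al. (2006), and for agreeable deadlines by Li et al. (2005). Böhm et al. (2016) handled 4-bounded instances, and Veselý et al. (2022) the general case. The closest work to ours is Genalti et al. (2026), with which Table 1 compares our results.

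| Setting | $\alpha$ | Genalti et al. (2026) | This paper |
|---|---|---|---|
| 2-bounded | any in $[\theta_K,\Phi]$ | $\widetilde{\mathcal O}(\sqrt{KT})$ | $\widetilde\Theta(\min\{K^{4/5}T^{1/5},\Phi^{K/2}\})$ |
| 3-bounded | $\Phi$ | $\widetilde{\mathcal O}(\sqrt{KT})$ | $\widetilde{\mathcal O}(K^{4/5}T^{1/5})$, tight for $K\ge\ln T$ |
| Agreeable, $s$-bounded | $\Phi$ | N.A. | $\widetilde{\mathcal O}(K^{4/5}T^{1/5}+Ks)$ |

*Table 1. Worst-case $\alpha$-regret of deterministic algorithms. A tilde hides universal constants and powers of $\log T$.*

**Theorem 1.1 (Minimax regret).** *Let $2\le K\le T$, and consider deterministic algorithms.*

1. *For every $\alpha\in[\theta_K,\Phi]$, the minimax $\alpha$-regret in 2-bounded instances is $\widetilde\Theta(\min\{K^{4/5}T^{1/5},\Phi^{K/2}\})$.*
2. *If $K\ge\ln T$, the minimax $\Phi$-regret is $\widetilde\Theta(K^{4/5}T^{1/5})$ in 3-bounded instances. The same holds in agreeable $s$-bounded instances with $2\le s\le(T/K)^{1/5}$.*

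The proof has three parts.

- Section 3 gives a scheduler that undercuts $\Phi$ at a very small additive cost, and uses this margin to pay for learning.
- Section 4 reaches exactly $\theta_K$, where no margin is available, by making estimation errors cancel.
- Section 5 proves the matching lower bound.

**Relation to the earlier lower bound.** Genalti et al. (2026, Section 4.3) state an $\Omega(\sqrt T)$ lower bound on the $\theta_K$-regret. It concerns instances with $K+1$ types, and its construction uses Gaussian weights. It therefore does not apply to their upper bound, which concerns $K$ types and weights in $[0,1]$. Theorem 1.1 is consistent with that lower bound, but refutes the conclusion that $\sqrt T$ is optimal in their model.

## 2. Setting and Technical Tools

A packet $x$ has an integer release time $r(x)$, an integer deadline $d(x)\le T$, and a weight $w(x)\in[0,1]$. It can be sent in any round from $r(x)$ to $d(x)$. The *buffer* holds the released packets that have neither expired nor been sent. A buffered packet is *urgent* in round $t$ if $d(x)=t$.

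An instance is *$s$-bounded* if $d(x)\le r(x)+s-1$ for every $x$. It is *agreeable* if $r(x)<r(y)$ implies $d(x)\le d(y)$.

### 2.1 Learning and $\alpha$-Regret

We use the model of Genalti et al. (2026). Each packet has a visible type $i\in[K]$. Sending it yields an independent sample from an unknown distribution on $[0,1]$ with mean $\mu_i$. The algorithm knows $K$, $T$ and the class of instances. It is *deterministic* if its decisions are functions of its observations. The adversary may choose arrivals as a function of the past.

We write $G_{\mathtt{ALG}}$ for the sum of the means of the packets sent, which has the same expectation as the realized gain. We write $G_{\mathtt{OPT}}$ for the largest such sum over all schedules of the realized arrivals. The $\alpha$-regret is
$$R_{\alpha,T}=\mathbb E[G_{\mathtt{OPT}}]-\alpha\,\mathbb E[G_{\mathtt{ALG}}].$$
It is nonincreasing in $\alpha$. The minimax regret is the infimum over algorithms of the supremum over distributions and adversaries. Throughout, $2\le K\le T$.

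**Confidence bounds.** Let $L=\ln(2KT^2)$, and let $\widehat\mu_{i,k}$ be the average of the first $k$ samples of type $i$. We use the index
$$U_i(0)=1,\qquad U_i(n)=\min\Big\{U_i(n-1),\ \big(\sqrt{\widehat\mu_{i,n}}+\sqrt{2L/n}\big)^2\Big\}.$$
For small means, it is much tighter than a Hoeffding index.

### 2.2 The Ratios $\theta_K$

For $\theta\in(1,\Phi)$, define
$$c_0=0,\qquad c_{j+1}=\theta-\frac{\theta^2-1}{1+c_j}.\tag{1}$$
For $K\ge2$, let $\theta_K$ be the value of $\theta$ for which $c_{K-1}=\theta-1$. This is the system of Hajek (2001) used by Genalti et al. (2026), after the substitution $c_j=(\theta-1)x_{j+1}/x_j-1$. For example, $\theta_2=\sqrt2$ and $\theta_3=3/2$.

We also define $p,q,\lambda,\Lambda>0$ by
$$q-p=\theta-1,\qquad pq=1+\theta-\theta^2,\qquad \lambda=\frac{1-p}{\theta-1},\qquad\Lambda=\frac{1+q}{\theta-1}.\tag{2}$$
These are smooth functions of $\theta$. As $\theta\uparrow\Phi$, we have $p\sim\sqrt5\,\Phi\,(\Phi-\theta)$, $q\to1/\Phi$, $\lambda\to\Phi$ and $\Lambda\to\Phi^2$.

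## 3. Achieving $T^{1/5}$ Regret in 3-Bounded and Agreeable $K$-OPSD

### 3.1 Undercutting $\Phi$, without learning

Fix $\varepsilon\in(0,\frac1{100}]$, and set
$$\rho=\Phi-\varepsilon,\qquad\theta=\rho-10\varepsilon\ge\tfrac32.$$
The algorithm may temporarily fall behind ratio $\rho$. The shortfall is a *debt*, attached to a single marked packet. The next lemma specifies how much debt a packet can carry.

**Lemma 3.1 (Debt function).** *There are an explicit nondecreasing function $H$ on $[0,1]$ and a number $0\le a=\mathcal O(\varepsilon^4)$ such that $0\le H(x)\le(\theta-1)x$ and, for all $x,y\in[0,1]$,*
$$(\theta-1)y<x+H(x)\quad\Longrightarrow\quad H(x)+y-\theta x\le H(y)+a.\tag{3}$$

Suppose an urgent packet of weight $x$ carries debt $H(x)$, and a later packet has weight $y$. If the premise of (3) fails, sending the later packet clears the debt. If it holds, we can send the urgent packet and transfer the debt to the later one.

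In each round $t$ with a nonempty buffer, let $h$ be a heaviest buffered packet. The role of the urgent packet is played by a *pivot* $f$.

- **3-bounded instances.** The pivot is a heaviest buffered packet with deadline at most $\max\{t,d(h)-1\}$.
- **Agreeable instances.** A *block* is a schedulable set of $k\ge1$ buffered packets, all with deadline at most $t+k-1$. Among the blocks whose lightest packet is heaviest, choose an inclusion-minimal one, $S$. The pivot is a heaviest packet of $S$.

Let $u$ denote the marked packet, and write
$$M=w(h),\qquad F=w(f),\qquad W=w(u).$$
A missing pivot or mark has weight $0$. To *re-mark* means to set $n=0$ and move the mark to $h$ if $M$ exceeds the weight just sent, and to erase the mark otherwise. Erasing the mark always sets $n=0$.

> **Algorithm 1: $\mathtt{ALG}^{D}$**
>
> Start with no mark and $n=0$. In each round with a nonempty buffer, apply the first rule whose condition holds.
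>
> 1. If $F\ge W$ and $(\theta-1)M\ge F+H(F)$: send $h$ and erase the mark.
> 2. If $F\ge W$: send $f$ and re-mark.
> 3. If $F\le(\rho-1)M$: send $h$, and erase the mark if $h=u$.
> 4. If $n<2$: send $f$ and increase $n$ by one.
> 5. Otherwise: send $u$ and re-mark.

When $F=0$, Rule 1 or Rule 3 applies, so a missing pivot is never sent.

**Theorem 3.2 (Known weights).** *On every 3-bounded or agreeable instance with weights in $[0,1]$, $\mathtt{ALG}^{D}$ satisfies*
$$G_{\mathtt{OPT}}\le(\Phi-\varepsilon)\,G_{\mathtt{ALG}}+\mathcal O(\varepsilon^4T).$$

The number of distinct weights is unrestricted here, as is the slackness of agreeable instances.

*Proof idea.* We modify an optimal schedule round by round, following Li et al. (2005) and Jeż (2009). The invariant says, roughly, that either there is no debt or the modified schedule no longer uses the marked packet. A single mark also appears, for a different purpose, in Böhm et al. (2016). All full proofs are in the appendices.

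### 3.2 Regret upper bound, with learning

Let $\mathtt{ALG}^{D,U}$ give each arriving packet the current index of its type as a permanent weight, and run $\mathtt{ALG}^{D}$ on these weights.

**Theorem 3.3 (Regret of $\mathtt{ALG}^{D,U}$).** *On 3-bounded instances (with $s=3$) and on agreeable $s$-bounded instances,*
$$R_{\Phi-\varepsilon/2,\,T}=\mathcal O\big(KL/\varepsilon+\varepsilon^4T+KL^2+Ks\big).$$
*For $\varepsilon=\frac1{100}(K/T)^{1/5}$, this is $\mathcal O(K^{4/5}T^{1/5}L+KL^2+Ks)$.*

That a multiplicative margin $\varepsilon$ reduces the cost of learning to $\widetilde{\mathcal O}(K/\varepsilon)$ is familiar from first-order bandit bounds (Auer et al., 2002; Lykouris et al., 2018). The new ingredient is the low price of that margin in Theorem 3.2.

## 4. Polylogarithmic $\theta_K$-Regret in 2-Bounded $K$-OPSD

At ratio $\theta_K$, the worst instance leaves no margin for a misplaced threshold. We therefore alternate between the two available decisions, at frequencies that balance the analysis for all values of the means. Randomization against a fully adaptive adversary can be removed in general (Ben-David et al., 1994). Here simple counters suffice.

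As a convention for this algorithm, put $\theta_1=6/5$. For a *mode* $m\in\{K-1,K\}$, let $c_j^{m}$ be the sequence (1) with $\theta=\theta_m$, and set
$$\pi_j^m=\frac{\theta_m-1}{\theta_m-c^m_{j+1}}\qquad(0\le j\le m-2).$$

> **Algorithm 2: $\mathtt{ALG}^{A}$**
>
> At the start of each epoch, set $j=0$ and freeze the indices $U_i$. Set $m=K$ if the indices of every two types differ by a factor greater than $6/5$. Otherwise set $m=K-1$.
>
> In each round, let $v$ and $b$ be an urgent and a non-urgent packet of largest index. A missing packet has index and mean $0$. Apply the first applicable rule.
>
> 1. If $v$ is missing: send $b$, if it exists, and end the epoch.
> 2. If $U_b\le U_v$: send $v$ and end the epoch.
> 3. If $U_b\le\frac65U_v$: send $v$.
> 4. Otherwise the round is a *conflict*. Let it be the $n$-th conflict of the whole run with label $(m,j,\text{type of }v,\text{type of }b)$. If $\lfloor n\pi^m_j\rfloor>\lfloor(n-1)\pi^m_j\rfloor$, send $v$ and increase $j$ by one. Otherwise send $b$ and end the epoch.

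**Theorem 4.1 (Regret of $\mathtt{ALG}^{A}$).** *On 2-bounded instances,*
$$R_{\theta_K,T}=\mathcal O\big(K\Phi^{K/2}L+KL^2\big).$$

*Proof idea.* If all indices are well separated, errors arise only from types whose means are overestimated by a constant factor. Such errors are corrected quickly. If two indices are close, there is effectively one type fewer, and the margin $\theta_K-\theta_{K-1}$ pays for learning. The use of epochs with frozen indices comes from Genalti et al. (2026).

## 5. Regret Lower Bound

**Theorem 5.1 (Lower bound on the $\Phi$-regret).** *For every deterministic algorithm, there are Bernoulli weight distributions and an adversary producing 2-bounded instances such that*
$$R_{\Phi,T}=\Omega\Big(\min\big\{K^{4/5}T^{1/5}L^{-6/5},\ \Phi^{K/2}\big\}\Big).$$

*Proof idea.* We take an increasing chain of weights, as in Hajek (2001), and place a bandit problem at each end. An algorithm that leaves the chain early must solve the problem with tiny means. One that follows the whole chain must solve the problem with large means. The adversary stops before either can be solved.

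## 6. Final Remarks and Future Directions

**The role of the assumptions.** The upper bounds use that a variable in $[0,1]$ has variance at most its mean. With unit-variance Gaussian noise, two urgent types with means $0$ and $\Theta(T^{-1/2})$ already force $\Phi$-regret $\Omega(\sqrt T)$ by the usual two-point argument, since $\Phi<2$. Our lower bound, like that of Genalti et al. (2026), uses an adversary that reacts to past decisions.

### 6.1 Future Directions

We do not obtain an upper bound for arbitrary deadlines. Theorem 5.1 applies there, and the proof of Theorem 3.3 works for any $s$-bounded class. For fixed $s$, the missing step is therefore to extend the known-weights inequality of Theorem 3.2. We also leave open the exact logarithmic factors and the minimax rates of randomized algorithms.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
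- S. Ben-David, A. Borodin, R. Karp, G. Tardos and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 1994.
- M. Böhm, M. Chrobak, Ł. Jeż, F. Li, J. Sgall and P. Veselý. Online packet scheduling with bounded delay and lookahead. arXiv:1606.09395, 2016.
- F. Chin, M. Chrobak, S. Fung, W. Jawor, J. Sgall and T. Tichý. Online competitive algorithms for maximizing weighted throughput of unit jobs. *J. Discrete Algorithms*, 2006.
- G. Genalti, A. Azize and V. Perchet. Online packet scheduling with deadlines and learning. *ICML*, 2026. arXiv:2606.00835.
- B. Hajek. On the competitiveness of on-line scheduling of unit-length packets with hard deadlines in slotted time. *CISS*, 2001.
- Ł. Jeż. A 4/3-competitive randomized algorithm for online scheduling of packets with agreeable deadlines. arXiv:0905.4068, 2009.
- A. Kesselman, Z. Lotker, Y. Mansour, B. Patt-Shamir, B. Schieber and M. Sviridenko. Buffer overflow management in QoS switches. *SIAM J. Comput.*, 2004.
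- R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- F. Li, J. Sethuraman and C. Stein. An optimal online algorithm for packet scheduling with agreeable deadlines. *SODA*, 2005.
- T. Lykouris, K. Sridharan and É. Tardos. Small-loss bounds for online learning with partial information. *COLT*, 2018.
- P. Veselý, M. Chrobak, Ł. Jeż and J. Sgall. A $\phi$-competitive algorithm for scheduling packets with deadlines. *SIAM J. Comput.*, 2022.

## Appendix A. Technical Lemmas

**Lemma A.1 (Good event).** *With probability at least $1-1/T$, the following hold for all types $i$. First, $U_i(n)\ge\mu_i$ for all $n\le T$. Second, for every $\eta>0$, the nonincreasing sequence $\xi_i(n)=(U_i(n)-(1+\eta)\mu_i)^+\le1$ satisfies*
$$\sum_{n=0}^T\xi_i(n)=\mathcal O(L/\eta+L^2).$$

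*Proof.* Draw $T$ samples of each type in advance. By the Chernoff and Bernstein inequalities, each side of
$$\mu_i-\sqrt{2\mu_iL/n}\ \le\ \widehat\mu_{i,n}\ \le\ \mu_i+\sqrt{2\mu_iL/n}+L/n$$
fails with probability at most $e^{-L}$. All these bounds hold together with probability at least $1-1/T$. They imply $|\sqrt{\widehat\mu_{i,n}}-\sqrt{\mu_i}|\le\sqrt{2L/n}$, and hence
$$\mu_i\le U_i(n)\le\mu_i+4\sqrt{2\mu_iL/n}+8L/n.$$
The positive terms $\xi_i(n)$ form an initial segment, ending at some $N\le T$. Their sum is at most
$$1+8\sqrt{2\mu_iLN}-\eta\mu_iN+8L(1+\ln T)\le1+32L/\eta+8L(1+\ln T).\qquad\square$$

Since $G_{\mathtt{OPT}}\le T$, failure of the good event adds at most $1$ to the regret.

**Lemma A.2 (Spacing of the ratios).** *The sequence (1) is increasing. The numbers $\theta_K$ are well defined and strictly increasing. Both $\Phi-\theta_K$ and $\theta_K-\theta_{K-1}$ are $\Theta(\Phi^{-K/2})$.*

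*Proof.* The map in (1) has fixed points $-p$ and $q$. For either fixed point $r$,
$$c_{j+1}-r=\frac{(\theta^2-1)(c_j-r)}{(1+c_j)(1+r)}.$$
Thus $c_j\in(-p,q)$ and
$$\frac{c_j+p}{q-c_j}=\frac pq\Big(\frac\Lambda\lambda\Big)^j.$$
So $c_j$ increases, and the equation $c_{K-1}=\theta-1=q-p$ is equivalent to
$$(q/p)^2=(\Lambda/\lambda)^{K-1}.\tag{4}$$

As $\theta$ increases from $1$ to $\Phi$, $p$ decreases to $0$, and $q/p=1+(\theta-1)/p$ increases from $1$ to $\infty$. From (2), $\lambda+\Lambda=\lambda\Lambda=\frac{\theta+1}{\theta-1}$. Hence $\frac\Lambda\lambda+\frac\lambda\Lambda=\frac{\theta+1}{\theta-1}-2$, and $\Lambda/\lambda$ decreases from $\infty$ to $\Phi$. Equation (4) therefore has a unique solution, which increases strictly with $K$.

At this solution, (4) gives $p=\mathcal O(\Phi^{-K/2})$, so $\Lambda/\lambda=\Phi+\mathcal O(\Phi^{-K/2})$. Substituting back into (4) shows that $p\,\Phi^{K/2}$ has a positive finite limit. So does $(\Phi-\theta_K)\Phi^{K/2}$. Both estimates follow. $\square$

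Fix a round $t$. A *comparison set* is a set of buffered or unreleased packets that can be scheduled from round $t$ on. It is *postponable* if it can be scheduled from round $t+1$ on. The *charge* for replacing $A$ by $A'$ is $w(A)-w(A')$.

**Lemma A.3 (Exchanges).** *Consider a 3-bounded or agreeable instance and a round with a nonempty buffer. Let $A$ be a comparison set. Let $y$ be $h$ or a buffered packet released before $t$.*

- *(a) Every urgent packet has weight at most $F$.*
- *(b) If $y\in A$, some postponable $A'\subseteq A-y$ has charge at most $w(y)+F$.*
- *(c) Some postponable $A'\subseteq A$ either has charge at most $F$, or omits $y$ and has charge at most $M$.*
- *(d) If $f\in A$, some postponable $A'$ omitting $f$ satisfies one of the following.*
  - *(d1) The charge is at most $F$, and every packet of $A'\setminus A$ has weight at most $F$.*
  - *(d2) The 3-bounded pivot is in use, $d(h)=t+2$, the charge is at most $2F$, and $A'$ can be scheduled from round $t+2$ on.*

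*Proof.* In each class we prove (a), (d), and the following claim.

> $(*)$ If $y\in A$ and $A-y$ is not postponable, then $A-j$ is postponable for some $j$ with $w(j)\le F$.

The claim gives (b), and it gives (c) when $y\in A$. When $y\notin A$, obtain (c) by deleting the packet, if any, that a schedule of $A$ sends in round $t$.

*3-bounded instances.* Part (a) holds by definition. Fix a schedule of $A$, and suppose that $x\in A$ is buffered and $A-x$ is not postponable. Then slot $t$ holds a packet $j$ with $d(j)<d(x)$, since otherwise $j$ could take the slot of $x$. Clearly $A-j$ is postponable.

If $x=h$, then $j$ is a candidate for the pivot. If $x$ was released before $t$, then $d(x)\le t+1$, so $j$ is urgent. Either way $w(j)\le F$, which proves $(*)$.

For (d), if $A-f$ is postponable, then (d1) holds. Otherwise take $x=f$. Then $d(j)=t$, $d(f)=t+1$ and $d(h)=t+2$, and $f$ occupies slot $t+1$. The set $A-j-f$ satisfies (d2).

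*Agreeable instances.* If a block exists, let $\omega\le F$ be the smallest weight in $S$. Every block contains a packet of weight at most $\omega$. An urgent packet is itself a block, which gives (a).

Consider a set of buffered packets and unreleased packets of $A$. By Hall's condition, it is postponable exactly when, for each $\tau\ge t$, at most $\tau-t$ of its packets have deadline at most $\tau$.

Suppose that $x\in A$ is buffered and $A-x$ is not postponable. Let $\tau$ be the first time at which $A$ violates this condition. Let $Q$ consist of the $\tau-t+1$ packets of $A$ with deadline at most $\tau$. Deleting any member of $Q$ makes $A$ postponable, so $d(x)>\tau$. By agreeability, $Q$ has no unreleased packet. Thus $Q$ is a block and contains some $j$ with $w(j)\le\omega$. This proves $(*)$.

For (d), we may assume that $A-f$ is not postponable. Take $j$ as above for $x=f$, and put $\sigma=t+|S|-1$. By minimality, $S$ has no proper sub-block, so $S-f$ is postponable. It has $\sigma-t$ packets. The postponable set $A-j-f$ has at most $\sigma-t-1$ packets with deadline at most $\sigma$.

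Postponable sets form a transversal matroid, so some new $g\in S-f$ can be added to those packets. The set $A'=A-j-f+g$ then satisfies Hall's condition up to time $\sigma$. At later times its count is one less than that of $A$, so $A'$ is postponable. Since $w(j)\le\omega\le w(g)\le F$, (d1) holds. $\square$

## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 3.1

For $\theta\in[3/2,\Phi)$, we have $p<0.31$, $\frac12\le q<1$ and $1.1<\lambda<\Lambda$. Let $\nu=\ln\Lambda/\ln\lambda>1$. Define $\widetilde H$ on $[0,\infty)$ by
$$X(z)=\frac{qz^\nu+pz}{p+q},\qquad\widetilde H(X(z))=\frac{q^2z^\nu-p^2z}{p+q}\qquad(z\ge0).$$
The slope of $\widetilde H$ is the average of $q$ and $-p$ with weights $q\nu z^{\nu-1}$ and $p$. Hence $\widetilde H$ is convex, with slopes in $[-p,q]$. Also $\widetilde H(0)=0$ and $\widetilde H(1)=\theta-1$. It follows that $H=\max\{\widetilde H,0\}$ is nondecreasing and that $H(x)\le(\theta-1)x$ on $[0,1]$.

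Put $a_0=-\min\widetilde H$ and $a=5a_0$. Negative values of $\widetilde H$ require $z^{\nu-1}<(p/q)^2$, so
$$a_0\le2p^2\,(p/q)^{2/(\nu-1)}.$$
Here $p=\Theta(\varepsilon)$ and $\nu=2+\mathcal O(\varepsilon)$. Since $\varepsilon^{-\mathcal O(\varepsilon)}$ is bounded, $a_0=\mathcal O(\varepsilon^4)$.

Now let $x=X(z)$ and $y^*=X(\lambda z)$, and note that $(\lambda z)^\nu=\Lambda z^\nu$. Equation (2) gives $(1-q)\Lambda=\theta-q$ and $(1+p)\lambda=\theta+p$. Comparing coefficients of $z^\nu$ and $z$, we obtain
$$(\theta-1)y^*=x+\widetilde H(x),\qquad y^*-\widetilde H(y^*)=\theta x-\widetilde H(x).$$

Since $H\le\widetilde H+a_0$, the premise of (3) implies $y\le y^*+2a_0$. The function $y-\widetilde H(y)$ is increasing with slope at most $2$. Therefore
$$y-H(y)\le y-\widetilde H(y)\le\theta x-\widetilde H(x)+4a_0\le\theta x-H(x)+5a_0.\qquad\square$$

### B.2 Proof of Theorem 3.2

A packet that is marked at the end of a round has not been sent and weighs more than $F$. By Lemma A.3(a), it is still buffered in the next round.

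We maintain a comparison set $A$, initially the packets of an optimal schedule. At the start of round $t$, define the debt
$$Z=G_{\mathtt{OPT}}-w(A)-\rho\cdot(\text{weight sent before }t)-a(t-1).$$
In each round we replace $A$ by a postponable $A'$ that omits the packet sent. The new debt is
$$Z'=Z+\text{charge}-\rho\cdot(\text{weight sent})-a.$$
We show that one of the following always holds.

- **(I)** $Z\le-nW/4$.
- **(II)** There is a mark, $u\notin A$, and $Z\le H(W)+5\varepsilon nW$.
- **(III)** The 3-bounded pivot is in use, there is a mark, $n=0$, $A$ is postponable, and $Z\le(\theta-1)W$.

Initially (I) holds. After round $T$ there is no mark and $A$ is empty, so (I) gives the theorem. If the buffer is empty, take $A'=A$. Consider now a round with a nonempty buffer.

**Starting from (I) or (II).** In both cases $Z\le H(W)+10\varepsilon W$. Hence, if the packet sent has weight $x\ge W$,
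$$Z'\le H(x)+\text{charge}-\theta x-a.\tag{5}$$
In particular, a charge of at most $x$ then gives $Z'\le0$. The letters (b), (c), (d) below refer to Lemma A.3.

*Rule 1.* Use (b) with $y=h$ if $h\in A$, and (c) otherwise. The charge is at most $M+F$. Since $W\le F\le M$,
$$Z'\le H(F)+F-(\theta-1)M\le0.$$

*Rule 2.* Inequality (5) holds with $x=F$. Use (d) if $f\in A$, and (c) with $y=h$ otherwise. There are three outcomes.

- The charge is at most $F$. Then $Z'\le0$.
- The charge lies in $(F,M]$ and $h\notin A'$. Rule 1 did not apply, so (3) gives $Z'\le H(M)$. This is (II) for the new mark $h$.
- Outcome (d2) occurs. Then $Z'\le H(F)+2F-\theta F<(\theta-1)(M-F)$. This gives (III) if $M>F$, and (I) if $M=F$.

*Rule 3.* Choose $A'\subseteq A$ as in Rule 1. The charge is at most $M+F\le\rho M$, so $Z'\le Z$. This suffices if $h\ne u$ or if (I) held. If $h=u$ and (II) held, then $h\notin A$, and the charge is at most $M=W$. Inequality (5) gives $Z'\le0$.

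*Rule 4.* Here $(\rho-1)M<F<W\le M$. Since $\rho\ge3/2$ and $1+\rho-\rho^2\le\sqrt5\,\varepsilon$,
$$(\rho-1)F\ge W/4,\qquad M-\rho F\le\frac{1+\rho-\rho^2}{\rho-1}\,F\le5\varepsilon W.\tag{6}$$
Use (d) if $f\in A$, and (c) with $y=u$ otherwise. Outcome (d2) is impossible, because $d(u)\le t+1$ would make $u$ a candidate for the pivot, forcing $F\ge W$. Outcome (d1) cannot insert $u$, because $W>F$.

If (I) held and the charge is at most $F$, the first bound in (6) gives (I) with $n+1$. In every other case, $u\notin A'$ and the charge is at most $M$. The second bound then gives (II) with $n+1$.

*Rule 5.* Here $n=2$ and $(\theta-1)M<F<W$. If $u\in A$, then (I) held, and (b) gives
$$Z'\le(-\tfrac12+2-\rho)W\le0.$$
If $u\notin A$, use (c) with $y=h$, and (5) with $x=W$. A charge of at most $W$ gives $Z'\le0$. Otherwise $M>W$ and $h\notin A'$, and (3) gives $Z'\le H(M)$. This is (II).

**Starting from (III).** Delete the packet sent from $A$, if it is there. Under Rules 1–3, its weight is at least $W$. So $Z'\le(\theta-1)W-(\rho-1)W\le0$, and $n$ remains $0$. Rule 5 cannot apply.

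Under Rule 4, $F<W$ forces $d(h)\le t+1$, as above. Then $f$ is urgent, so it is not in the postponable set $A$. The charge is zero, and
$$Z'\le(\rho-1)W-\rho(\rho-1)W\le-W/4.$$
This is (I) with $n=1$. $\square$

### B.3 Proof of Theorem 3.3

Work on the good event, with $\eta=\varepsilon/4$. Let $\widehat G$ be the total assigned weight of the packets sent. Assigned weights dominate the means, and Theorem 3.2 holds for every realized sequence. Hence
$$G_{\mathtt{OPT}}\le(\Phi-\varepsilon)\widehat G+\mathcal O(\varepsilon^4T).$$

Consider the $n$-th packet of type $i$ that is sent. At least $n-s$ samples of its type were available when it was released. Its assigned weight is thus at most $(1+\eta)\mu_i+\xi_i((n-s)^+)$. By Lemma A.1,
$$\widehat G\le(1+\eta)G_{\mathtt{ALG}}+\mathcal O\big(K(s+L/\varepsilon+L^2)\big).$$
Finally, $(\Phi-\varepsilon)(1+\varepsilon/4)\le\Phi-\varepsilon/2$. $\square$

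### B.4 Proof of Theorem 4.1

Work on the good event, with $\eta=(\theta_K-\theta_{K-1})/8\le\frac1{10}$. Within an epoch, we drop $m$ from $\theta_m$, $c_j^m$ and $\pi_j^m$.

**Step 1: the algorithm is well defined.** If an epoch continues after round $t$, then $U_{v_{t+1}}\ge U_{b_t}>U_{v_t}$. A conflict at depth $j$ therefore exhibits $j+2$ indices, each more than $6/5$ times the previous one. So $j+2\le K$, and equality forces $m=K$. Thus $j\le m-2$ in conflicts, and $j\le m-1$ always.

By Lemma A.2, all coefficients $c_j$ in use lie in $[0,\theta-1]$. In conflicts $m\ge2$, so $\pi_j\in[\frac{\theta-1}\theta,\theta-1]\subset[\frac14,\frac34]$.

**Step 2: bounding $\mathtt{OPT}$.** Let $\bar v_t$ and $\bar b_t$ be the largest means among the urgent and the non-urgent buffered packets, respectively. Put $C_t=\bar v_t+\bar b_t$ if the algorithm sends $b_t$, and $C_t=\max\{\bar v_t,\bar b_t\}$ otherwise. We claim that $G_{\mathtt{OPT}}\le\sum_tC_t$.

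First normalize an optimal schedule, in increasing order of $t$. Suppose the algorithm sends $b_t$ in round $t$, while $\mathtt{OPT}$ sends $b_t$ in round $t+1$ and another packet of deadline $t+1$ in round $t$. Then swap these two packets in $\mathtt{OPT}$.

Now assign each packet of $\mathtt{OPT}$ to the round in which $\mathtt{OPT}$ sends it, unless the algorithm sent it one round earlier. In that case assign it to the earlier round. Every packet is buffered in the round to which it is assigned. A round receives two packets only if the algorithm sends $b_t$, and then they are $b_t$ and an urgent packet. This proves the claim.

**Step 3: estimation errors.** Using the frozen indices, define
$$e_i=\begin{cases}U_i-\mu_i,&m=K-1,\\ U_i\cdot\mathbf 1\{U_i>\frac65\mu_i\},&m=K.\end{cases}$$
For any types $i$ and $k$,
$$U_k\le U_i\quad\Longrightarrow\quad\mu_k\le\mu_i+e_i.\tag{7}$$
This is immediate unless $m=K$, $e_i=0$ and $k\ne i$. In that case, $\mu_k\le U_k<\frac56U_i\le\mu_i$.

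Moreover, $U_i>\frac65\mu_i$ implies $U_i-(1+\eta)\mu_i\ge U_i/12$. With $\xi_i$ evaluated at the frozen sample count, it follows that
$$e_i\le12\,\xi_i+\eta\mu_i\mathbf 1\{m=K-1\}.\tag{8}$$

**Step 4: a potential.** Let $P_t=c_j\bar v_t$, where $j$ is the depth at the start of round $t$. It vanishes at the start of every epoch and after round $T$. Define
$$r_t=C_t-\theta\cdot(\text{mean sent})+P_t-P_{t+1}.$$
Write $V$ and $B$ for the means of $v$ and $b$. By (7), $\bar v_t\le V+e_v$ and $B\le\bar b_t\le B+e_b$. If $v$ is sent, then $\bar v_{t+1}\ge\bar b_t$.

Under Rule 1, $r_t\le e_b$. Under Rule 2, (7) gives $r_t\le(1+c_j)(V+e_v)-\theta V\le2e_v$.

Rule 3 occurs only when $m=K-1$. There,
$$r_t+\theta V\le\max\{\bar v_t,\bar b_t\}+c_j(\bar v_t-\bar b_t)\le\max\{\theta\bar v_t,\bar b_t\}\le\theta U_v,$$
so again $r_t\le2e_v$.

In a conflict, (7) also gives $\max\{\bar v_t,\bar b_t\}\le B+e_b$. Hence $r_t$ is at most $2e_v+2e_b$ plus
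$$r^v=(1-c_{j+1})B-(\theta-c_j)V\qquad\text{or}\qquad r^b=(1+c_j)V-(\theta-1)B,$$
according to whether $v$ or $b$ is sent. By definition, $\pi_j(\theta-c_{j+1})=\theta-1$. By (1), $\pi_j(\theta+1)=1+c_j$. Consequently, whatever $V$ and $B$ are,
$$\pi_jr^v+(1-\pi_j)r^b=0.$$

The numbers $r^v$ and $r^b$ depend only on the label. Among $n$ conflicts with one label, $v$ is sent exactly $\lfloor n\pi_j\rfloor$ times. These terms therefore sum to at most $|r^v-r^b|\le4$ per label, and there are at most $2K^3$ labels.

Call a packet *involved* in a round if it is sent, or if it is $v$ or $b$ in a conflict. Let $G_m$ be the algorithm's gain in mode $m$. Summing over rounds gives
$$G_{\mathtt{OPT}}\le\theta_KG_K+\theta_{K-1}G_{K-1}+2\sum_{\text{involvements}}e_i+8K^3.\tag{9}$$

**Step 5: summing the errors.** Among the first $n$ conflicts with one label, each of the two types is sent at least $n/4-1$ times. A type occurs in at most $4K^2$ labels. So at every time, both overall and within each mode,
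$$\#\{\text{involvements of }i\}\le4\,\#\{\text{transmissions of }i\}+16K^2.\tag{10}$$
The terms $\eta\mu_i$ in (8) thus sum to at most $4\eta G_{K-1}+\mathcal O(K^3)$.

By the monotonicity in Step 1, a type is involved at most twice per epoch. At its $k$-th involvement, its frozen sample count is therefore at least $(k-2-16K^2)/4$, by (10). Its terms $\xi_i$ sum to at most $\mathcal O(K^2)+4\sum_n\xi_i(n)$.

Insert these bounds into (9). Using Lemma A.1 and $\theta_{K-1}+8\eta=\theta_K$, we get
$$G_{\mathtt{OPT}}\le\theta_KG_{\mathtt{ALG}}+\mathcal O(KL/\eta+KL^2+K^3).$$
Lemma A.2 gives $1/\eta=\mathcal O(\Phi^{K/2})$, and $K^2=\mathcal O(\Phi^{K/2})$. $\square$

### B.5 Proof of Theorem 5.1

Let $\kappa=10^{-5}$ and $k_0=10^5$. We first prove a bound of $\frac\kappa8k\,\Phi^{m/2}$ for all integers $m,k$ with
$$m\ge9,\qquad k\ge k_0,\qquad m+2k\le K,\qquad(m+1)\,k\,\Phi^{5m/2}\le T.\tag{11}$$

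**Types.** Put $\eta=\Phi^{-m/2}\le\frac18$ and
$$x_j=\tfrac14\big(\eta^3\Phi^j+\eta^4\Phi^{2j}\big)\qquad(0\le j\le m).$$
Thus $x_0=(\eta^3+\eta^4)/4$ and $x_m=(1+\eta)/4$. The reference environment $\mathbb P_0$ has the following Bernoulli types:

- $m$ *chain* types, with means $x_1,\dots,x_m$;
- $k$ *low* types, with mean $x_0-\eta^4$;
- $k$ *high* types, with mean $x_m$.

In environment $\mathbb P_{\ell,g}$, one low type $\ell$ instead has mean $x_0+\eta^4$, and one high type $g$ has mean $x_m+\eta$. Any other types are never released.

**Arrivals.** A *gadget* occupies $m+1$ rounds, numbered $0,\dots,m$. The algorithm *jumps* if it sends a non-urgent packet. After a jump, nothing more is released in that gadget. Until then, the adversary releases:

- in round $0$, one urgent packet of each low type and a non-urgent packet of chain type $1$;
- in round $j\in\{1,\dots,m-1\}$, an urgent packet of chain type $j$ and a non-urgent packet of chain type $j+1$;
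- in round $m$, one urgent packet of each high type.

A gadget with no jump is *complete*. The adversary stops after $n_0=\lfloor\kappa k/\eta^5\rfloor$ gadgets or $n_1=\lfloor\kappa k/\eta^2\rfloor$ complete gadgets, whichever comes first. This rule does not depend on $(\ell,g)$, and by (11) it fits in the horizon.

**Regret of one gadget.** Let $I$ and $J$ indicate that the algorithm sends type $\ell$ and type $g$, respectively. Define
$$D_j=\sum_{i<j}(x_{i+1}-\Phi x_i)=\frac{\eta^4(\Phi^{2j}-1)}{4\Phi}.$$
Direct substitution gives
$$D_j+x_j-\frac{x_{j+1}}\Phi=-\frac{\eta^4}{4\Phi},\qquad D_m-\frac{x_m}\Phi=-\frac{\eta^4+\eta}{4\Phi}.$$
There are three cases.

- *Jump in round $0$.* The algorithm gains $x_1$, and $\mathtt{OPT}$ gains $x_0+\eta^4+x_1$. The $\Phi$-regret is $\eta^4-\frac{\eta^4}{4\Phi}$.
- *Jump in round $j\ge1$.* The algorithm gains at most $(x_0-\eta^4+2\eta^4I)+\sum_{i=1}^{j-1}x_i+x_{j+1}$. By sending the first $j$ non-urgent packets on arrival, $\mathtt{OPT}$ gains at least $\sum_{i=1}^jx_i+x_j+x_{j+1}$. The regret is at least $\Phi\eta^4(1-2I)-\frac{\eta^4}{4\Phi}$.
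- *Complete gadget.* The algorithm gains at most $(x_0-\eta^4+2\eta^4I)+\sum_{i=1}^mx_i+\eta J$, and $\mathtt{OPT}$ gains at least $\sum_{i=1}^mx_i+x_m+\eta$. The regret is at least $\Phi\eta^4(1-2I)+\eta(1-\Phi J)-\frac{\eta^4+\eta}{4\Phi}$.

In every case, the regret of the gadget is at least
$$\tfrac12\eta^4+\tfrac12\eta\,\mathbf 1\{\text{complete}\}-4\eta^4I-2\eta J.$$
Let $N_i$ count all transmissions of type $i$. Both $\eta^4n_0$ and $\eta n_1$ lie in $[\frac{\kappa k}{2\eta},\frac{\kappa k}\eta]$. The stopping rule therefore gives, on every sample path,
$$G_{\mathtt{OPT}}-\Phi G_{\mathtt{ALG}}\ge\frac{\kappa k}{4\eta}-4\eta^4N_\ell-2\eta N_g.\tag{12}$$

**Indistinguishability.** We use the averaging argument of Auer et al. (2002). The chain rule for relative entropy (see Lattimore and Szepesvári, 2020, Lemma 15.1) writes $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_{\ell,g})$ as the sum over types of $\mathbb E_0[N_i]$ times the divergence of one sample. The Bernoulli bound $\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}$ then gives
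$$\mathrm{KL}(\mathbb P_0\Vert\mathbb P_{\ell,g})\le32\eta^5\,\mathbb E_0[N_\ell]+6\eta^2\,\mathbb E_0[N_g].$$

At most $n_0$ low packets and $n_1$ high packets are ever sent. Averaged over $(\ell,g)$, the divergence is thus at most $38\kappa$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $\sqrt{19\kappa}$.

The averages of $\mathbb E_{\ell,g}[N_\ell]/n_0$ and $\mathbb E_{\ell,g}[N_g]/n_1$ are therefore at most $1/k+\sqrt{19\kappa}<1/48$. By (12), some environment satisfies
$$R_{\Phi,T}\ge\frac{\kappa k}\eta\Big(\frac14-\frac6{48}\Big)=\frac\kappa8\,k\,\Phi^{m/2}.$$

**Choice of parameters.** Let $m^*\ge0$ be the largest integer with $(m^*+1)K\Phi^{5m^*/2}\le T$. Then $m^*=\mathcal O(L)$. Take $m=\min\{m^*,K-2k_0\}$ and $k=\lfloor(K-m)/2\rfloor$.

Suppose that $m\ge9$, so that (11) holds. If $m=K-2k_0$, the bound is $\Omega(\Phi^{K/2})$. Otherwise $m=m^*$. Then $k\ge K/(m+3)$ and $\Phi^{m/2}=\Omega((T/(KL))^{1/5})$, so the bound is $\Omega(K^{4/5}T^{1/5}L^{-6/5})$.

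If $m<9$, then $K=\mathcal O(1)$ or $T=\mathcal O(K)$, and a lower bound of $K-1$ suffices. Release one urgent packet of every type in each of $K-1$ rounds. When all feedback is zero, the algorithm leaves some type untried. Give that type mean $1$ and all others mean $0$. The regret is $K-1$. $\square$

### B.6 Proof of Theorem 1.1

For part 1, the lower bound follows from Theorem 5.1, since $R_{\alpha,T}\ge R_{\Phi,T}$. For the upper bound, it suffices to take $\alpha=\theta_K$. Let $\varepsilon=\frac1{100}(K/T)^{1/5}$.

If $\Phi-\theta_K\le\varepsilon/2$, Theorem 3.3 gives $\widetilde{\mathcal O}(K^{4/5}T^{1/5})$. Otherwise Lemma A.2 gives $\Phi^{K/2}=\mathcal O(1/\varepsilon)$, and Theorem 4.1 gives the same bound. When $\Phi^{K/2}$ is the smaller term of the minimum, it is at most $T$. Then $K=\mathcal O(\log T)$, and Theorem 4.1 gives $\widetilde{\mathcal O}(\Phi^{K/2})$.

For part 2, Theorem 3.3 gives the upper bounds. Both classes contain all 2-bounded instances, so Theorem 5.1 applies. Since $\frac12\ln\Phi>\frac15$, the condition $K\ge\ln T$ implies $\Phi^{K/2}=\Omega(K^{4/5}T^{1/5})$, and the bounds match. $\square$
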